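# Approximating Edge Biclique Problems: 4/3 + ε for Bounded Weights and a Spectral Bound for All Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hochbaum gave 2-approximation algorithms for deleting a minimum weight set of edges so that a biclique remains. We lower this factor for the bipartite problem, and for the problem on general graphs in which edges inside a side of the biclique may be kept. For arbitrary nonnegative weights and any $\lambda\in[0,1]$ we obtain the ratio $4/(3-\lambda)+\varepsilon$, in time exponential only in the number of eigenvalues of the normalized weight matrix that exceed $\lambda$. If the weights are positive and within a factor $W$ of one another, we obtain the ratio $4/3+\varepsilon$ on every graph, in polynomial time for fixed $\varepsilon$ and $W=O(\log n)$. Under the Small Set Expansion Hypothesis, the constant $4/3$ is optimal, and so is $4/(3-\lambda)$ for each fixed $\lambda\in(0,1]$. The factor 2 remains the threshold for unrestricted weights. It also remains the threshold, even with unit weights, for the clique problem and for bicliques with independent sides.

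*Key Words:* approximation algorithm; edge deletion; biclique; threshold rank; quadratic programming; small set expansion

## 1. INTRODUCTION

Hochbaum [Hoc98] used minimum cuts to obtain 2-approximations for a family of clique and biclique deletion problems. For two members of that family, we replace the factor 2 by a ratio between $4/3$ and 2 that is determined by the weights.

The family contains four edge deletion problems. Each selects a set of nodes and pays for every edge that has an endpoint outside the set.

- *Bipartite edge biclique* (BEB). The graph is bipartite, and the selected nodes induce a complete bipartite graph.
- *General edge biclique* (GEB). The graph is arbitrary, and the selected nodes split into two nonempty sides with all edges present between them. Edges within a side are kept. This is Version 2 in [Hoc98, Section 5]. On bipartite graphs it coincides with BEB.
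- *Induced edge biclique.* As in GEB, but each side must be an independent set. This is Version 1 in [Hoc98].
- *Edge clique.* The selected nodes form a clique.

Later work kept the constant at 2. Bar-Yehuda and Rawitz [BR02] gave faster local ratio 2-approximations for problems of this type and extended them to complete $k$-partite graphs. BEB can be written as a vertex cover problem on the edges, so Karakostas's algorithm [Kar09] improves its ratio by a vanishing term of order $1/\sqrt{\log n}$.

In the other direction, BEB is NP-hard even with unit weights [Pee03]. With arbitrary weights it contains vertex cover, by a reduction of Dawande et al. described in [Hoc98, Lemma 4.1]. Approximating vertex cover within a constant below 2 was shown hard under the Unique Games Conjecture in [KR08], and is now known to be NP-hard [OAI26]. Any smaller constant for BEB or GEB must therefore depend on the weights.

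Let $r(\lambda)$ be the number of eigenvalues of the normalized weight matrix, defined below, that exceed $\lambda$. We prove the following for GEB, and hence for BEB. Both algorithms are deterministic.

- *Arbitrary weights* (Theorem 3.1). For $\lambda\in[0,1]$, the ratio $4/(3-\lambda)+\varepsilon$ is attained in time $(1/\varepsilon)^{O(r(\lambda))}$ times a polynomial. Hochbaum's factor is the endpoint $\lambda=1$, where $r(\lambda)=0$.
- *Bounded weights* (Theorem 4.1). If the weights lie in $[1,W]$, the ratio $4/3+\varepsilon$ is attained in time $2^{O(W\varepsilon^{-2}\log(1/\varepsilon))}$ times a polynomial. No density or expansion is assumed. The same holds for weights within a factor $W$ of a given product $p_up_v$ of positive node weights.
- *Optimality* (Theorem 5.1). Under the Small Set Expansion Hypothesis (SSEH), no constant below $4/3$ is attainable in polynomial time with unit weights, unless P = NP. The same holds for constants below $4/(3-\lambda)$ on instances with $r(\lambda)\le1$, for each fixed $\lambda\in(0,1]$.

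We know of no previously published ratio bounded away from 2 for either problem with bounded weights. The other two problems admit no such improvement, even with unit weights, unless P = NP (Theorem 5.2). Thus, under SSEH, the approximation thresholds of the four problems with bounded weights are $4/3$, $4/3$, $2$ and $2$.

Several tools come from earlier work. Our constraints are essentially the monotone constraints of [Hoc98]. Convexifying a 0–1 quadratic objective by a diagonal shift is due to Hammer and Rubin [HR70], and searching a grid in the remaining nonconvex directions is due to Vavasis [Vav92]. Algorithms whose running time is governed by the number of large eigenvalues appear in [Kol11, ABS15, BRS11, GS11], and their connection with dense graphs is developed in [OT13]. Our use of a minimum degree node is in the spirit of Kleitman and Winston [KW82].

The contribution here is a rounding inequality that gives the exact price of the diagonal shift, a reduction from bounded weights on any graph to few nonconvex directions, and a lower bound that matches the whole curve $4/(3-\lambda)$.

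Section 2 develops the technique. Sections 3 and 4 apply it to arbitrary and to bounded weights. Section 5 contains the lower bounds.

### Notation

The input is a simple graph $G=(V,E)$ with $n$ nodes, at least one edge, and rational edge weights $c_{uv}\ge0$. The set of neighbors of $v$ is $N(v)$. A *biclique* is a pair $(A,B)$ of disjoint nonempty node sets with every node of $A$ adjacent to every node of $B$. The nodes outside $A\cup B$ are *deleted*. The *cost* of the biclique is the total weight of the edges with a deleted endpoint, and OPT is the minimum cost.

Let $D_v=\sum_{u\in N(v)}c_{uv}$. The *normalized weight matrix* is indexed by the nodes with $D_v>0$. Its entry is $c_{uv}/\sqrt{D_uD_v}$ on edges and 0 elsewhere. Eigenvalues are counted with multiplicity. We put
$$\rho(\lambda)=\frac4{3-\lambda}.$$
On $[0,1]$ this function increases from $4/3$ to 2, with derivative at most 1.

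The symbol poly denotes a fixed polynomial in the length of the input, including its rational parameters. Matrix norms are operator norms. We use the fact that convex quadratic programs with rational data can be solved exactly in polynomial time [KTK79].

## 2. THE SHIFTED RELAXATION: AN APPROXIMATION TECHNIQUE

### 2.1. Formulation

DEFINITION 1. A *frame* is a tuple $(s,t,X,Y)$ with $st\in E$, $s\in X\subseteq V$ and $t\in Y\subseteq V$. A biclique $(A,B)$ *fits* the frame if $s\in A\subseteq X$ and $t\in B\subseteq Y$.

Fix a frame, and let $F$ be the set of edges with at least one endpoint in $X$. The variables $a_v$, $b_v$ and $x_v$ indicate that $v$ is in $A$, in $B$, or deleted, respectively. For $\lambda\in[0,1]$ define
$$\varphi_\lambda(x,y)=x+y-xy-\frac\lambda2\bigl(x(1-x)+y(1-y)\bigr).$$
The relaxation is

$$
(\mathrm{QB}_\lambda)\qquad
\begin{array}{lll}
\text{Min} & \displaystyle\Psi_\lambda(x)=\sum_{uv\in F}c_{uv}\,\varphi_\lambda(x_u,x_v)+\sum_{uv\in E\setminus F}c_{uv}\max(x_u,x_v)\\[2mm]
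\text{subject to} & a_v+b_v+x_v=1,\quad a_v,b_v,x_v\ge0 & v\in V\\
& a_u+b_v\le1,\quad a_v+b_u\le 1 & u\ne v,\ uv\notin E\\
& a_s=b_t=1\\
& a_v=0\ \ (v\notin X),\qquad b_v=0\ \ (v\notin Y).
\end{array}
$$

The integer solutions are exactly the bicliques that fit the frame, and $(\{s\},\{t\})$ is one of them. On binary arguments $\varphi_\lambda(x,y)=\max(x,y)$. Hence at an integer solution $\Psi_\lambda$ equals the cost, whatever the value of $\lambda$. Increasing $\lambda$ makes the objective more convex and lowers its value at fractional points.

### 2.2. Rounding

LEMMA 2.1. *For all $\lambda,x,y\in[0,1]$,*
$$\min(1,x+y)\le\rho(\lambda)\,\varphi_\lambda(x,y).$$

*Proof.* Let $z=x+y$. Since $xy\le z^2/4$ and $x^2+y^2\ge z^2/2$,
$$\varphi_\lambda(x,y)\ge g(z):=\Bigl(1-\frac\lambda2\Bigr)z-\frac{1-\lambda}4z^2 .$$
The function $g$ is concave, with $g(0)=0$, $g(1)=1/\rho(\lambda)$ and $g(2)=1$. Therefore $g(z)\ge z/\rho(\lambda)$ on $[0,1]$, and $g(z)\ge1/\rho(\lambda)$ on $[1,2]$. ∎

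LEMMA 2.2. *From any feasible solution $(a,b,x)$ of $(\mathrm{QB}_\lambda)$, one can compute in polynomial time a biclique of cost at most $\rho(\lambda)\Psi_\lambda(x)$.*

*Proof.* For $\theta\in(0,1)$ let
$$A_\theta=\{v:a_v>\theta\},\qquad B_\theta=\{v:b_v>1-\theta\}.$$
Then $s\in A_\theta$ and $t\in B_\theta$. If $u\in A_\theta$ and $v\in B_\theta$, then $a_u+b_v>1$, so $u$ and $v$ are distinct and adjacent. Thus $(A_\theta,B_\theta)$ is a biclique.

Choose $\theta$ uniformly at random. Node $v$ is deleted exactly when $\theta\in[a_v,1-b_v]$, an interval of length $x_v$. An edge $uv\in F$ is therefore paid for with probability at most $\min(1,x_u+x_v)$, which Lemma 2.1 bounds by $\rho(\lambda)\varphi_\lambda(x_u,x_v)$.

For an edge $uv\notin F$ we have $a_u=a_v=0$. The two intervals are then nested, and the probability is exactly $\max(x_u,x_v)$.

The expected cost is thus at most $\rho(\lambda)\Psi_\lambda(x)$. Only $O(n)$ different bicliques occur as $\theta$ varies, and we return the cheapest. ∎

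### 2.3. Solving the Relaxation

Let $\Delta_v$ be the total weight of the edges of $F$ at $v$, and let
$$U=\{v\in X\cup Y:\Delta_v>0\}.$$
We use two matrices indexed by $U$. The matrix $\Delta$ is diagonal, with entries $\Delta_v$. The matrix $C$ has entry $c_{uv}$ if $uv\in F$, and 0 otherwise. The *frame matrix* is
$$M=\Delta^{-1/2}C\Delta^{-1/2}.$$
The inequality $2y_uy_v\le y_u^2+y_v^2$ gives $C\preceq\Delta$, so every eigenvalue of $M$ is at most 1.

The constraints force $x_v=1$ outside $X\cup Y$, and nodes with $\Delta_v=0$ contribute nothing to the sum over $F$. Writing $x_U$ for the restriction of $x$ to $U$, we therefore have, on the feasible set,
$$\Psi_\lambda(x)=\tfrac12\,x_U^T(\lambda\Delta-C)\,x_U+(\text{an affine function of }x)+\sum_{uv\in E\setminus F}c_{uv}\max(x_u,x_v).\tag{1}$$
Each maximum can be replaced by a new variable and two linear constraints. If no eigenvalue of $M$ exceeds $\lambda$, then $(\mathrm{QB}_\lambda)$ is a convex quadratic program.

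This is always the case for $\lambda=1$. Solving $(\mathrm{QB}_1)$ on all frames $(s,t,V,V)$ and applying Lemma 2.2 gives a biclique of cost $z_0$ with
$$\mathrm{OPT}\le z_0\le2\,\mathrm{OPT}.\tag{2}$$
This recovers Hochbaum's guarantee. For smaller $\lambda$, we use $z_0$ to set the scale of a search over the nonconvex directions.

THEOREM 2.1. *Let a frame and rationals $\lambda\in[0,1]$ and $\varepsilon\in(0,\frac12]$ be given. Let $r$ be the number of eigenvalues of the frame matrix that exceed $\lambda$. A biclique can be computed in time $(1/\varepsilon)^{O(r)}\,\mathrm{poly}$ with the following guarantee: if some optimal biclique fits the frame, the computed biclique costs at most $(\rho(\lambda)+\varepsilon)\mathrm{OPT}$.*

*Proof.* Put $\eta=\varepsilon/3$ and $\lambda'=\lambda+\eta$. If $z_0=0$ or $\lambda'\ge1$, return the biclique of (2); in the latter case $2=\rho(1)\le\rho(\lambda)+\eta$. If $r=0$, solve $(\mathrm{QB}_\lambda)$ and apply Lemma 2.2. Assume from now on that none of these cases holds.

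*Convexification.* Let $\mu_1,\dots,\mu_r$ be the eigenvalues of $M$ above $\lambda$, with orthonormal eigenvectors $e_1,\dots,e_r$. Let $T$ be the matrix with rows $\sqrt{\mu_i-\lambda}\;e_i^T$. Then
$$\|T\|\le1,\qquad \lambda I-M+T^TT\succeq0 .$$

The matrix $M$ is similar to the rational matrix $\Delta^{-1}C$, and its spectral decomposition can be approximated to any prescribed number of bits in polynomial time (see [PC99]). So we can compute a rational matrix $K$ for which $\tilde K=K\Delta^{-1/2}$ satisfies $\|\tilde K-T\|\le\eta/3$. It follows that
$$\|\tilde K^T\tilde K-T^TT\|\le\frac\eta3\Bigl(2+\frac\eta3\Bigr)\le\eta,\qquad \|\tilde K\|^2\le2 .$$
Multiplying on both sides by $\Delta^{1/2}$ gives
$$\lambda'\Delta-C+K^TK\succeq0,\qquad K^TK\preceq2\Delta.\tag{3}$$
By (1) and (3), for every rational $\xi\in\mathbb R^r$, minimizing
$$\Psi^\xi(x)=\Psi_{\lambda'}(x)+\tfrac12\|Kx_U-\xi\|^2$$
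over the feasible set is a convex quadratic program. Note that $\Psi^\xi\ge\Psi_{\lambda'}$.

*The grid.* Choose a rational $h>0$ with $\eta z_0\le rh^2\le4\eta z_0$, and let
$$\Xi=\{\xi\in h\mathbb Z^r:\|\xi\|^2\le9z_0\}.$$
The cubes of side $h$ centered at these points have disjoint interiors. They lie in a ball of radius $R=h\sqrt r\,(3/\sqrt\eta+\frac12)$, whose volume is at most $(2\pi e/r)^{r/2}R^r$. Hence $|\Xi|\le(15/\sqrt\eta)^r$. The points can be listed one coordinate at a time, in polynomial time per point.

For each $\xi\in\Xi$, the algorithm minimizes $\Psi^\xi$ and rounds the minimizer by Lemma 2.2 with parameter $\lambda'$. It returns the cheapest biclique found. This takes the stated time.

*The guarantee.* Let $x^*$ be the deletion vector of an optimal biclique that fits the frame. An edge has at most two deleted endpoints, so $(x_U^*)^T\Delta x_U^*\le2\,\mathrm{OPT}$. By (3), $\|Kx_U^*\|^2\le4z_0$.

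Let $\xi$ be a point of $h\mathbb Z^r$ nearest to $Kx_U^*$. Then
$$\|Kx_U^*-\xi\|^2\le rh^2/4\le\eta z_0 .$$
In particular $\|\xi\|\le3\sqrt{z_0}$, so $\xi\in\Xi$. The minimizer $x$ of $\Psi^\xi$ satisfies
$$\Psi_{\lambda'}(x)\le\Psi^\xi(x)\le\Psi^\xi(x^*)\le\mathrm{OPT}+\tfrac12\eta z_0\le(1+\eta)\mathrm{OPT}.$$
The rounded biclique therefore costs at most $\rho(\lambda')(1+\eta)\mathrm{OPT}$. Since $\rho(\lambda')\le\rho(\lambda)+\eta$ and $\rho(\lambda')\le2$, this is at most $(\rho(\lambda)+3\eta)\mathrm{OPT}$. ∎

The error is proportional to OPT rather than to the total weight. The guarantee therefore holds even when the optimum deletes very little.

## 3. EDGE BICLIQUE WITH ARBITRARY WEIGHTS

THEOREM 3.1. *For arbitrary nonnegative weights and rationals $\lambda\in[0,1]$ and $\varepsilon\in(0,\frac12]$, GEB and BEB can be approximated within*
$$\frac4{3-\lambda}+\varepsilon$$
*in deterministic time $(1/\varepsilon)^{O(r(\lambda))}\,\mathrm{poly}$.*

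*Proof.* Apply Theorem 2.1 to the frame $(s,t,V,V)$ for every ordered pair of adjacent nodes, and keep the best result. Every biclique fits one of these frames. In each of them $F=E$, so the frame matrix is the normalized weight matrix. ∎

COROLLARY 3.1. *Let $\lambda_*$ be the $\lceil\log_2n\rceil$-th largest eigenvalue of the normalized weight matrix, taken to be 0 if it is negative or does not exist. For every fixed $\varepsilon>0$, GEB and BEB can be approximated within $\min\{2,\,4/(3-\lambda_*)+\varepsilon\}$ in polynomial time.*

*Proof.* We may assume $\varepsilon\le1$. Choose a rational $\lambda\le1$ in $[\lambda_*,\lambda_*+\varepsilon/2]$, so that $r(\lambda)\le\log_2n$. Apply Theorem 3.1 with accuracy $\varepsilon/2$, and return the cheaper of its output and the biclique of (2). ∎

## 4. EDGE BICLIQUE WITH BOUNDED WEIGHTS

Bounded weights do not by themselves bound $r(\lambda)$. A long path with unit weights has many eigenvalues near 1. Nor can the sparse parts of a general graph be discarded, since a sparse subgraph inside one side of the biclique may carry most of the weight.

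We choose the frame so that the edges meeting $X$ have few large eigenvalues. The remaining edges have a convex cost in $(\mathrm{QB}_\lambda)$, and they are rounded without loss.

Assume that we are given rationals $p_v>0$ and $W\ge1$ with
$$p_up_v\le c_{uv}\le W\,p_up_v\qquad\text{for all }uv\in E.\tag{4}$$
Weights in $[1,W]$ are the case $p\equiv1$. Write $p(S)=\sum_{v\in S}p_v$ and $d(v)=p(N(v))$.

For each ordered pair $(s,t)$ of adjacent nodes with $d(s)\ge d(t)$, define the *degree frame* $(s,t,X,Y)$ by
$$X=\{u\in N(t):d(u)\ge d(s)\},\qquad Y=N(s).$$

LEMMA 4.1. *Every biclique, after possibly exchanging its sides, fits a degree frame.*

*Proof.* Let $s$ minimize $d$ over $A$, and let $t$ minimize $d$ over $B$. Exchange the sides if necessary so that $d(s)\ge d(t)$. Every $u\in A$ is adjacent to $t$ and has $d(u)\ge d(s)$, so $A\subseteq X$. Every node of $B$ is adjacent to $s$, so $B\subseteq Y$. ∎

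LEMMA 4.2. *For $\lambda>0$, the matrix of a degree frame has at most $4W/\lambda^2$ eigenvalues greater than $\lambda$.*

*Proof.* Since $U\subseteq N(s)\cup N(t)$, we have $p(U)\le d(s)+d(t)\le2d(s)$.

If $u\in X$, then every edge at $u$ belongs to $F$. By (4), $\Delta_u\ge p_ud(u)\ge p_ud(s)$. Consequently
$$\frac{c_{uv}}{\Delta_u}\le\frac{Wp_v}{d(s)}\qquad\text{for }u\in X,\ v\in N(u).$$
Every nonzero entry of the symmetric matrix $M$ has its row or its column in $X$. Therefore
$$
\operatorname{tr}M^2
\le2\sum_{v\in U}\ \sum_{u\in X\cap N(v)}\frac{c_{uv}}{\Delta_u}\cdot\frac{c_{uv}}{\Delta_v}
\le2\sum_{v\in U}\frac{Wp_v}{d(s)}\sum_{u\in X\cap N(v)}\frac{c_{uv}}{\Delta_v}
\le\frac{2W\,p(U)}{d(s)}\le4W .
$$
Each eigenvalue greater than $\lambda$ contributes more than $\lambda^2$ to this trace. ∎

THEOREM 4.1. *On any graph with weights satisfying* (4), *and for rational $\varepsilon\in(0,\frac12]$, GEB and BEB can be approximated within $4/3+\varepsilon$ in deterministic time*
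$$2^{O(W\varepsilon^{-2}\log(1/\varepsilon))}\,\mathrm{poly}.$$
*For fixed $\varepsilon$, this is polynomial when $W=O(\log n)$.*

*Proof.* Apply Theorem 2.1 to each of the at most $2|E|$ degree frames, with $\lambda=\varepsilon/2$ and accuracy $\varepsilon/2$. Keep the best result. By Lemma 4.2, every call has $r\le16W/\varepsilon^2$. By Lemma 4.1, an optimal biclique fits one of the frames. The ratio is at most $\rho(\varepsilon/2)+\varepsilon/2\le4/3+\varepsilon$. ∎

*Remark 4.1.* Theorems 3.1 and 4.1 remain true if deleting node $v$ also incurs an arbitrary cost $w_v\ge0$, as in [BR02]. Add $\sum_vw_vx_v$ to the objective. This term is linear, and the rounding deletes $v$ with probability exactly $x_v$, so the proofs are unchanged.

## 5. LOWER BOUNDS

### 5.1. Optimality of the Ratios

SSEH [RS10] asserts the following. For every $\eta>0$ there is $\delta>0$ such that it is NP-hard to distinguish a regular weighted graph in which some set of a $\delta$ fraction of the nodes has edge expansion at most $\eta$ from one in which all such sets have expansion at least $1-\eta$. We use it only through a result of Manurangsi.

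LEMMA 5.1 ([Man17, Lemma 9]). *Assume SSEH. For every $\delta>0$, given a bipartite graph $G_0=(L,R,E_0)$ with $|L|=|R|=n_0$, it is NP-hard to distinguish between the following cases:*

(Yes) *$G_0$ contains a biclique with $(\frac12-\delta)n_0$ nodes on each side.*

(No) *$G_0$ contains no biclique with $\delta n_0$ nodes on each side.*

To control the spectrum, we need an instance that is nearly complete and whose large biclique uses the same index set on both sides. The next lemma supplies both properties. Gaps of this general form go back to Bansal and Khot [BK09], who assumed a strengthened Unique Games Conjecture.

LEMMA 5.2. *Assume SSEH. For every $\eta\in(0,\frac12)$, given a simple graph $\Gamma$ on $\ell$ nodes with maximum degree at most $\eta\ell$, it is NP-hard to distinguish between the following cases:*

(Yes) *$\Gamma$ has an independent set of size at least $(\frac12-\eta)\ell$.*

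(No) *Any two sets of at least $\eta\ell$ nodes each, not necessarily disjoint, are joined by an edge.*

*Proof.* Call a relation between two finite sets *$\gamma$-dispersing* if any two subsets of density at least $\gamma$, one from each set, contain a related pair.

The product of a $\gamma_1$-dispersing relation and a $\gamma_2$-dispersing relation is $(\gamma_1+\gamma_2)$-dispersing. To see this, take a subset of density at least $\gamma_1+\gamma_2$ on each side. In each subset, at least a $\gamma_1$ fraction of the first coordinates have a fiber of density at least $\gamma_2$. Choose a related pair of such first coordinates, and then a related pair in their fibers.

Fix a simple graph $Q$ on a constant number $q$ of nodes, with maximum degree at most $\eta q$, whose adjacency relation is $\eta/2$-dispersing. For large $q$, a random graph with edge probability $\eta/2$ has both properties with positive probability. The degree bound follows from Chernoff's inequality. Any two sets of density at least $\eta/2$ span $\Omega(\eta^2q^2)$ potential edges, so dispersion follows from a union bound over at most $4^q$ pairs of sets.

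Let $k=\lceil\eta^{-2}\rceil$ and $\delta=\eta/(4k)$, and take $G_0$ from Lemma 5.1. The nodes of $\Gamma$ are the triples
$$(j,u,w)\in V(Q)\times L^k\times R^k .$$
Join $(j,u,w)$ to $(j',u',w')$ if $jj'$ is an edge of $Q$ and
$$u_iw_i'\notin E_0\quad\text{and}\quad u_i'w_i\notin E_0\qquad\text{for all }i=1,\dots,k.\tag{5}$$
This relation is symmetric and has no loops. The graph has polynomial size, and the first coordinate ensures that its degrees are at most $\eta\ell$.

In the No case, nonadjacency between $L$ and $R$ is $\delta$-dispersing. After reordering coordinates, adjacency in $\Gamma$ is the product of adjacency in $Q$ with $2k$ copies of this relation or its transpose. It is therefore dispersing with parameter $\eta/2+2k\delta=\eta$.

In the Yes case, let $A_0\subseteq L$ and $B_0\subseteq R$ be the sides of the large biclique. Let $S$ consist of the nodes $(j,u,w)$ for which more than $k$ of the $2k$ entries of $(u,w)$ lie in $A_0\cup B_0$. For two members of $S$, condition (5) pairs the $2k$ entries of one with the $2k$ entries of the other. By the pigeonhole principle, one of these pairs has both entries in $A_0\cup B_0$. That pair is an edge of $G_0$, so (5) fails. Hence $S$ is independent.

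The entries of a random node lie in $A_0\cup B_0$ independently, each with probability at least $\frac12-\delta$. Coupling them with $2k$ fair coins, and using $\binom{2k}k4^{-k}\le1/\sqrt k$, gives
$$\frac{|S|}\ell\ge\frac12-\frac1{2\sqrt k}-2k\delta\ge\frac12-\eta .\qquad∎$$

THEOREM 5.1. *Assume SSEH, and fix $\varepsilon>0$. It is NP-hard to approximate BEB, and hence GEB,*

(i) *within $4/3-\varepsilon$ on instances with unit weights;*

(ii) *within $4/(3-\lambda)-\varepsilon$ on instances with $r(\lambda)\le1$, for each fixed $\lambda\in(0,1]$.*

*Proof.* Take $\Gamma$ from Lemma 5.2, with adjacency matrix $A_\Gamma$, and let $\mu\in[0,1)$ be rational. Form a bipartite graph on two copies of $V(\Gamma)$, joining $u$ to the copy $v'$ of $v$ unless $uv$ is an edge of $\Gamma$. In particular, every $uu'$ is an edge. The edge weights are the entries of
$$C_0=\mu I+\frac{1-\mu}\ell\,(J-A_\Gamma),$$
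where $J$ is the all-ones matrix. Every row sum and column sum lies in $[1-\eta,1]$. The total weight thus lies in $[(1-\eta)\ell,\ell]$.

In the Yes case, the two copies of the independent set $S$ form a biclique. It retains weight
$$\mu|S|+(1-\mu)\frac{|S|^2}\ell\ge\Bigl(\frac{1+\mu}4-\eta\Bigr)\ell ,$$
so $\mathrm{OPT}\le\bigl(\frac{3-\mu}4+\eta\bigr)\ell$.

In the No case, every biclique has a side with fewer than $\eta\ell$ nodes, and so retains weight at most $\eta\ell$. Thus $\mathrm{OPT}\ge(1-2\eta)\ell$.

The ratio between the two bounds is
$$\frac{4(1-2\eta)}{3-\mu+4\eta}.\tag{6}$$

For (i), take $\mu=0$. All edges then have the same weight, and (6) tends to $4/3$ as $\eta\to0$.

For (ii), we may assume that $\lambda$ is rational, by decreasing it slightly. Take a rational $\eta<\lambda/2$ and set $\mu=\lambda(1-\eta)-\eta$. Let $D_0$ be the diagonal matrix of row sums of the symmetric matrix $C_0$. Since $\|A_\Gamma\|\le\eta\ell$, the matrix $D_0^{-1/2}C_0D_0^{-1/2}$ differs from a matrix of rank one by a matrix of norm at most
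$$\frac{\mu+\eta}{1-\eta}=\lambda .$$
Its second singular value is therefore at most $\lambda$. The eigenvalues of the normalized weight matrix are these singular values and their negatives, so $r(\lambda)\le1$. As $\eta\to0$, (6) tends to $4/(3-\lambda)$. ∎

### 5.2. Where the Factor 2 Remains

The following reductions are routine, and we include them to delimit Theorem 4.1. The first is the reduction of Dawande et al. with positive weights. The other two add nodes adjacent to the whole graph, a device also used for cluster deletion in [CX26]. We use the theorem of [OAI26] that unweighted vertex cover is NP-hard to approximate within any fixed factor below 2.

THEOREM 5.2. *Each of the following is NP-hard to approximate within any fixed factor below 2:*

(i) *BEB with weights in $[1,n^3]$;*

(ii) *edge clique with unit weights;*

(iii) *induced edge biclique with unit weights.*

*Proof.* Let $\Gamma$ have $\ell$ nodes and minimum vertex cover size $\tau\ge1$. In each case we construct an instance and a number $P$ with two properties:

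- The optimum is at most $(1+1/\ell)P\tau$.
- A solution of cost $z$ yields a vertex cover of size at most $z/P$.

A $\gamma$-approximation then gives a $\gamma(1+1/\ell)$-approximation for vertex cover. This suffices, since instances with bounded $\ell$ can be solved exactly.

(i) Use the bipartite graph from the proof of Theorem 5.1. Give weight $P=\ell^3$ to the edges $uu'$ and weight 1 to the others. The two copies of a maximum independent set form a biclique of cost at most $P\tau+\ell^2$. In any biclique, the nodes with both copies selected are independent in $\Gamma$, and every other node of $\Gamma$ accounts for a deleted edge of weight $P$.

(ii) Add to the complement of $\Gamma$ a clique of $P=\ell^2$ new nodes, adjacent to all old nodes. Deleting a minimum cover costs at most $(P+\ell)\tau$. The old nodes outside any clique form a cover of $\Gamma$, and each accounts for $P$ deleted edges.

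(iii) Add to $\Gamma$ an independent set of $P=\ell^2$ new nodes, adjacent to all old nodes. The new nodes and a maximum independent set of $\Gamma$ form a solution of cost at most $(P+\ell)\tau$. If a solution contains a new node, all of its old nodes lie on the opposite side and are therefore independent. The remaining old nodes form a cover, and each accounts for $P$ deleted edges. If a solution contains no new node, it costs at least $P\ell$, and we take all of $V(\Gamma)$ as the cover. ∎

## EPILOGUE

By Theorem 5.2(i), the running time in Theorem 4.1 cannot be made polynomial in both $n$ and $W$ unless P = NP. We do not know whether the range $W=O(\log n)$ can be enlarged.

Our algorithms solve convex quadratic programs and are slower than the minimum cut algorithms of [Hoc98]. It would be useful to reach the same ratios with cuts alone. Finally, the matching lower bounds in Theorem 5.1 are conditional on SSEH, whereas the algorithms require no complexity assumption.
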